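# The Message Complexity of Decentralized Optimization of Pairwise Functions on Every Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

When a learning objective averages a loss over pairs of observations held by different agents of a network, observations have to travel. We determine how much communication this requires. For every connected graph on $n$ nodes and every number of observations per node, the least number of messages needed to reach accuracy $\varepsilon$ is $n+\Psi(\varepsilon)$ up to polylogarithmic factors, where $\Psi$ is an explicit function of the sizes of the balls of the graph. The lower bound has absolute constants, covers all adaptive communication schemes, and holds for linear losses in dimension one. The matching protocol handles all convex Lipschitz losses, with no dependence on the dimension. As a consequence, the two-dimensional torus is as good as the complete graph up to logarithms, while another graph with the same order of spectral gap, diameter and size is polynomially worse.

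## 1. Introduction

Networks of sensors or personal devices often need to fit a common model while communicating only with their neighbors. For objectives that are sums of local functions, gossip methods (Boyd et al., 2006; Duchi et al., 2012) do so without moving any data, and the required number of rounds is well studied (Arjevani & Shamir, 2015; Scaman et al., 2018).

Ranking, AUC maximization and metric learning lead instead to objectives of the form
$$\frac1{N^2}\sum_{1\le i,j\le N}f(\theta;x_i,x_j).\tag{1}$$
A term of (1) can be evaluated only at a node that holds both observations. Building on gossip estimators of $U$-statistics (Pelckmans & Suykens, 2009; Colin et al., 2015), Colin et al. (2016) combined dual averaging with random swaps of observations. Up to a bias term, their synchronous bound gives accuracy $\varepsilon$ after $O(\varepsilon^{-2}/(1-\lambda_2))$ exchanges. Here $1-\lambda_2$ is the spectral gap of the Laplacian divided by the number of edges. They proposed, as a direction for future work, communication schemes that adapt to the network and to the data. Colin et al. (2026) later showed that the bias vanishes and gave a lower bound for pairwise objectives. To our knowledge, no upper and lower bounds that agree on general graphs are known.

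More is known on special topologies. Vogel et al. (2019) study the repartitioning of data on a complete graph. The work closest to ours in technique is that of Gopalan et al. (2025). They show that two parties can estimate a pairwise mean with communication linear in $1/\varepsilon$, using a debiased estimator, and that this is optimal. The effect of topology on total communication has been studied for discrete problems by Chattopadhyay & Rudra (2015).

We determine, up to logarithms, how far any communication scheme can improve on gossip dual averaging, on each graph separately. The answer depends on the growth of balls at all scales. Our first result is a lower bound on the number of times observations must cross edges, even if all other communication is free. It uses linear losses in dimension one, for which a sum of local functions can be minimized exactly with $2(n-1)$ messages. It therefore isolates the cost of the pairwise structure. Our second result is a protocol that matches this bound with all messages counted.

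Section 2 describes the model and defines $\Psi$. Section 3 states the two bounds, Section 4 evaluates them on several networks, and Section 5 concludes. Complete proofs are in the supplementary material.

## 2. Preliminaries

### 2.1 Definitions and Notation

Let $\mathcal G=([n],E)$ be a connected graph with $n\ge2$, and let $\Lambda=\lceil\log_2n\rceil$. For real $r>0$, put
$$B(v,r)=\{u:\operatorname{dist}(u,v)<r\},\qquad V(v,r)=|B(v,r)|,\qquad A_r=\{v:V(v,r)\le n/2\}.$$
The Euclidean unit ball of $\mathbb R^d$ is $\Theta$. We write $\asymp$ for equality up to absolute constant factors.

### 2.2 Problem Statement

Each node is the *home* of $k\ge1$ observations, and $N=kn$. The functions $f_{ij}=f(\cdot;x_i,x_j)$ are convex and $1$-Lipschitz on $\mathbb R^d$. The regularizer $\psi$ is closed, convex and non-negative, with $\psi(0)=0$. The problem is
$$\min_{\theta\in\Theta}\ R(\theta)=\frac1{N^2}\sum_{i,j}f_{ij}(\theta)+\psi(\theta).$$
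Other radii and Lipschitz constants follow by scaling.

All nodes know $\mathcal G$, $k$, $\psi$, the target accuracy and a common random seed. A *message* crosses one edge. It is either a vector of $\mathbb R^d$ or a copy of one observation held by the sender, in which case we call it a *data message*. Nodes may store everything they receive.

Access to the loss is black-box. A node holding $x_i$ and $x_j$ learns the function $f_{ij}$, and observations give no other information. The vectors that a node sends, and its final output in $\Theta$, depend only on the seed and on what it has learned or received. The schedule of messages may depend on the seed and on everything learned so far anywhere in the network.

A protocol has *accuracy* $\varepsilon$ if, on every instance, the output $\hat\theta$ of every node satisfies $\mathbb E R(\hat\theta)-\min_\Theta R\le\varepsilon$. Let $\mathcal C(\varepsilon)$ be the infimum, over such protocols, of the worst-case expected number of messages. One iteration of either algorithm of Colin et al. (2016) uses four messages.

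### 2.3 The Graph Parameter

Define
$$\Psi_r(\varepsilon)=r\min_{S\subseteq A_r}\Bigg\{k|A_r\setminus S|+\frac1{\varepsilon n}\Big(\sum_{v\in S}V(v,r)^{-1/3}\Big)^{3/2}\Bigg\},\qquad\Psi(\varepsilon)=\max_{r>0}\Psi_r(\varepsilon).\tag{2}$$
The maximum is positive and is attained at an integer, since $\Psi_r\le\Psi_{\lceil r\rceil}$. Moreover,
$$\Psi(\varepsilon/a)\le a\Psi(\varepsilon)\qquad(a\ge1).\tag{3}$$

Informally, nodes outside $S$ ship all their data over a distance $r$, and nodes in $S$ ship a sample. A region that holds a fraction $\mu$ of the data, exports $b$ observations and imports $b$ others contributes a variance of $\mu^2/b^2$. Minimizing $\sum b$ subject to $\sum\mu^2/b^2\le\varepsilon^2$ gives the exponents in (2).

## 3. Message Complexity of Pairwise Optimization

### 3.1 Lower Bound

**Theorem 1.** *Suppose that $\Psi(\varepsilon)\ge48n$. Consider a protocol that sends at most $\Psi(\varepsilon)/1000$ data messages in expectation on every instance, and any number of vectors. There is an instance with $\psi=0$ and losses linear in one coordinate on which its expected error exceeds $\varepsilon/32$.*

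*Sketch of proof.* Fix the maximizing scale $r$. We form groups of nearby observations, and for each group we split the distant observations into blocks. Each pair of a group and a block receives an independent random sign. To discover it, either a member of the group must leave its region or a member of the block must enter that region. The sizes are chosen so that each data message, wherever it is sent, accounts for only $O(\varepsilon^2/\Psi)$ of the variance of the slope of $R$. The total variance is at least $\varepsilon^2/64$. See Appendix B. ∎

### 3.2 Upper Bound

The protocol rests on an estimator of pairwise means whose standard deviation is inversely proportional to its cost.

**Proposition 1.** *For every $\delta>0$ there are a node $o$ and numbers $\omega_{ij}\ge0$, depending only on $(\mathcal G,k,\delta)$ and satisfying $N^{-2}\sum\omega_{ij}\le8\Lambda^2\delta^2$, with the following property. After a set-up of at most $32\Lambda^2\Psi(\delta)$ messages, $o$ can make any sequence of calls at prescribed rates $s\in(0,1]$.*

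*In a call, $o$ chooses two points $\theta,\theta'$. Let $y_{ij}\in\mathbb R^d$ be computed from $(f_{ij},\theta,\theta')$ by a prescribed rule, and let $\bar y=N^{-2}\sum y_{ij}$. Using at most $288\Lambda^3s\Psi(\delta)$ messages in expectation, $o$ obtains a vector $\mathrm{Est}_s(y)$ such that, conditionally on the past,*
$$\mathbb E\,\mathrm{Est}_s(y)=\bar y,\qquad\mathbb E\|\mathrm{Est}_s(y)-\bar y\|^2\le\frac1{s^2N^2}\sum_{i,j}\omega_{ij}\|y_{ij}\|^2.$$

The estimator extends the two-party debiasing of Gopalan et al. (2025) to a hierarchy of relays. It uses a telescoping sum of the kind found in sparse grids (Smolyak, 1963).

An accurate call at every iteration would be too expensive, so we estimate gradient differences along a binary tree. Let $M=2^J$ with $J\ge1$, and apply Proposition 1 with $\delta=1/(3\Lambda M)$. Set
$$\nu_{ij}=\frac1M+M\omega_{ij},\qquad\tilde f_{ij}(\theta)=\min_{z\in\mathbb R^d}\Big\{f_{ij}(z)+\frac{\|z-\theta\|^2}{2\nu_{ij}}\Big\},\qquad\rho=\frac M{2(J+1)},\qquad\kappa=38(J+1).$$
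In Algorithm 1, $w$ ranges over $\{1,2,4,\dots,M\}$, and $w(t)$ is the largest such $w$ dividing $t$.

> **Algorithm 1.** One epoch, run at node $o$ from a point $\theta_0$.
>
> 1. Set $z_t=\theta_0$ for $t\le0$, and $g_{-1}=g_0=\mathrm{Est}_1(\nabla\tilde f_{ij}(\theta_0))$.
> 2. For $t=1,\dots,M$:
>    - $z_t=\arg\min_{z\in\Theta}\big\{\langle2g_{t-1}-g_{t-2},z\rangle+\psi(z)+\sum_w\frac\kappa{2w}\|z-z_{t-w}\|^2\big\}$;
>    - $\theta_t=\big(z_t+\rho\sum_{w\mid t}\theta_{t-w}\big)\big/\big(1+\rho\sum_{w\mid t}1\big)$;
>    - if $t<M$, $\ g_t=g_{t-w(t)}+\mathrm{Est}_{w(t)/M}\big(\nabla\tilde f_{ij}(\theta_t)-\nabla\tilde f_{ij}(\theta_{t-w(t)})\big)$.
> 3. Return $\frac1M\sum_{t=1}^M\theta_t$.

The protocol runs $J$ consecutive epochs starting from $0$, then broadcasts the result. It borrows smoothing before variance reduction from Woodworth & Srebro (2016), momentum toward past points from Allen-Zhu (2017), gradient extrapolation from Lan & Zhou (2018), and the tree of differences from Asi et al. (2021).

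**Theorem 2.** *There are absolute constants $c,C>0$ such that, for every connected graph, all $k,d\ge1$ and all $0<\varepsilon\le1/8$,*
$$c\,\big(n+\Psi(\varepsilon)\big)\ \le\ \mathcal C(\varepsilon)\ \le\ n+C\,\Psi(\varepsilon)\,\Lambda^4\log^4(1/\varepsilon).$$

*Sketch of proof.* The lower bound follows from Theorem 1 and the need to inform the nodes. For the upper bound, the rates used in an epoch sum to only $1+J/2$. The error of a call at rate $w/M$ persists for $w$ steps. It is absorbed by the proximal term at lag $2w$ and the momentum term at lag $w$. Each epoch then halves the optimality gap, up to $O(J^2/M)$. See Appendices B and D. ∎

**Remark 1.** The protocol uses knowledge of the graph, relays that store many observations, and proximal maps of individual losses. We do not claim that gossip with uniformly random edges and constant memory can match it. The lower bound applies with or without such restrictions.

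**Remark 2.** The same parameter governs the estimation of a pairwise mean with a kernel bounded by $1$. One call with $s=1$ and $\delta=\varepsilon/(3\Lambda)$ has root mean square error at most $\varepsilon$ and costs $O(\Lambda^4\Psi(\varepsilon))$ messages. Under the hypotheses of Theorem 1, the signs left undiscovered in its proof force a root mean square error above $\varepsilon/9$.

## 4. Examples of Networks

Suppose that $V(v,r)=V(r)$ does not depend on $v$. Either $S$ or its complement contains half of the nodes, so
$$\Psi(\varepsilon)\asymp\max_{r:\,V(r)\le n/2}\ r\cdot\min\Big\{kn,\ \frac1\varepsilon\sqrt{\frac n{V(r)}}\Big\}.\tag{4}$$
At the statistical accuracy $\varepsilon=N^{-1/2}$, this is $n\sqrt k\,\max_r r/\sqrt{V(r)}$. Quadratic growth of balls is thus the threshold at which such a network becomes as good as the complete graph, up to logarithms.

On any graph, $v\in A_r$ implies $r\le V(v,r)$ and $r\le\operatorname{diam}\mathcal G$. Hence
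$$\Psi(\varepsilon)\le\min\big\{kn\operatorname{diam}\mathcal G,\ \sqrt{n\operatorname{diam}\mathcal G}/\varepsilon\big\}.$$
This is attained up to a constant by the *spider*, made of $m$ paths of length $m$ joined at a center. Indeed, for $r=\lceil m/2\rceil$, at least $m^2/2$ of its nodes have $V(v,r)\le m$.

| Network | $\Psi(\varepsilon)$ | Gossip bound | Gathering all data | Optimum |
|---|---|---|---|---|
| Complete | $\min\{\sqrt n/\varepsilon,\ kn\}$ | $n^2$ | $n$ | $n$ |
| Two-dimensional torus | $\min\{\sqrt n/\varepsilon,\ kn^{3/2}\}$ | $n^3$ | $n^{3/2}$ | $n$ |
| Spider | $\min\{n^{3/4}/\varepsilon,\ kn^{3/2}\}$ | $n^3$ | $n^{3/2}$ | $n^{5/4}$ |
| Cycle | $\min\{n/\varepsilon,\ kn^2\}$ | $n^4$ | $n^2$ | $n^{3/2}$ |

*Table 1. Orders of magnitude. The last three columns count messages for $k=1$ and $\varepsilon=n^{-1/2}$. The gossip bound is the expression $\varepsilon^{-2}/(1-\lambda_2)$, and the optimum is given up to logarithms.*

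The torus and the spider both have order $n$ edges, diameter and average distance of order $\sqrt n$, and Laplacian gap of order $1/n$. The orders of these quantities therefore do not determine the complexity, even up to a factor $n^{1/5}$.

The torus also shows that the logarithms in Theorem 2 cannot all be removed.

**Proposition 2.** *There is an absolute constant $c>0$ with the following property. On the $m\times m$ torus, with $m\ge3$ and $n=m^2$, for every $\varepsilon\le c/\sqrt{n\log n}$ there are arbitrarily large $k$ such that $\mathcal C(\varepsilon)\ge c\sqrt{n\log n}/\varepsilon$.*

For such $\varepsilon$ and large $k$, one has $n+\Psi(\varepsilon)\asymp\sqrt n/\varepsilon$.

## 5. Conclusion

We have characterized, up to logarithms, the number of messages needed to minimize a convex pairwise objective on any network. The exact logarithmic factors remain open, already on the torus. It would also be interesting to find the corresponding formula for nodes with bounded memory, and to extend the lower bound from the black-box model to bit complexity.

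---

## A. Outline of the Supplementary Material

Appendix B proves the lower bounds, Appendix C proves Proposition 1, and Appendix D analyzes Algorithm 1. Both directions use the following reformulation of (2).

**Lemma 1.** *For $r,\varepsilon,T>0$, let*
$$u_v=\min\Big\{k,\ \Big(\frac T{r\varepsilon^2n^2V(v,r)}\Big)^{1/3}\Big\}.$$
*If $T\le\Psi_r(\varepsilon)$, then $r\sum_{v\in A_r}u_v\ge T$. If $T\ge\Psi_r(\varepsilon)$, then $r\sum_{v\in A_r}u_v\le2T$.*

*Proof.* Put $K=T/r$, $a_S=(\varepsilon n)^{-2/3}\sum_{v\in S}V(v,r)^{-1/3}$ and $b_S=k|A_r\setminus S|$. Then
$$\sum_{v\in A_r}u_v=\min_S\,(b_S+K^{1/3}a_S),\qquad\Psi_r/r=\min_S\,(b_S+a_S^{3/2}).$$
The first claim follows from $K^{1/3}a_S\ge\min\{K,a_S^{3/2}\}$. For the second, the set attaining $\Psi_r$ has $b_S\le K$ and $a_S\le K^{2/3}$. ∎

## B. Proofs of the Lower Bounds

We use only one coordinate, so we may take $d=1$.

### B.1 Random Signs on Rectangles

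Consider disjoint rectangles $e\subseteq[N]^2$ with weights $0\le w_e\le|e|/N^2$ and independent uniform signs $\sigma_e$. Let $f_{ij}(\theta)=\sigma_ew_eN^2\theta/|e|$ for $(i,j)\in e$, and $f_{ij}=0$ elsewhere. These losses are $1$-Lipschitz. A rectangle is *revealed* once some node holds $x_i$ and $x_j$ for a pair $(i,j)$ in it.

**Lemma 2.** *Averaged over the signs, the expected error of any output is at least*
$$\Big(\frac13\sum_ew_e^2\Big)^{1/2}-\Big(\mathbb E\sum_{e\text{ revealed}}w_e^2\Big)^{1/2}.$$

*Proof.* We have $R(\theta)=X\theta$ with $X=\sum\sigma_ew_e$, so the error of $\hat\theta$ is $|X|+X\hat\theta$. Since $\mathbb EX^4\le3(\mathbb EX^2)^2$, Hölder's inequality gives $\mathbb E|X|\ge(\mathbb EX^2/3)^{1/2}$.

Expose the signs one at a time as they are revealed. The next rectangle, and the decision to stop, are determined by the seed and the signs already exposed. The remaining signs therefore stay independent and uniform. Let $X'$ be the final sum of $\sigma_ew_e$ over revealed rectangles. Then $\mathbb E[X\hat\theta]=\mathbb E[X'\hat\theta]\ge-(\mathbb EX'^2)^{1/2}$. By orthogonality of martingale increments, $\mathbb EX'^2=\mathbb E\sum_{e\text{ revealed}}w_e^2$. ∎

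### B.2 Proof of Theorem 1

Let $r$ be an integer and suppose that $48n\le T\le\Psi_r(\varepsilon)$. For Theorem 1, take the maximizing $r$ and $T=\Psi(\varepsilon)$. Put
$$q=\lceil r/8\rceil,\qquad\gamma=\frac{r\varepsilon^2}{16T}.$$
Then $8(q-1)<r$ and $q\le n$. Give each observation $i$ with home $v\in A_r$ a *value* $\varphi_i=u_v/k\le1$ and a *load* $\mu_i=1/(kV(v,r))$. By the definition of $u_v$,
$$\mu_i\ge\frac{r\varepsilon^2N^2}T\,\varphi_i^3.\tag{5}$$
If the nodes of $Z\subseteq A_r$ are at mutual distances less than $r$, then $V(v,r)\ge|Z|$ for all $v\in Z$. Hence
$$\sum_{i\text{ with home in }Z}\mu_i\le1.\tag{6}$$

**Groups.** Cut a walk around a spanning tree into pieces of at most $q$ consecutive positions, and assign each node to the first piece containing it. This partitions the nodes into at most $3n/q$ cells of diameter at most $q-1$.

Within each cell, greedily form disjoint groups of observations with homes in $A_r$, each of total value in $[1,2)$. A value of less than $1$ is left over per cell. By Lemma 1, the number of groups is at least
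$$\frac12\Big(\frac Tr-\frac{3n}q\Big)\ge\frac{T-24n}{2r}\ge\frac T{4r}.\tag{7}$$

**Rectangles.** For a group $\tau$, let $v_\tau$ be the home of one of its members, and let $\mu_\tau=\sum_{i\in\tau}\mu_i$. By (6) and the definition of $A_r$, we have $2/N\le\mu_\tau\le1$. Thus $b_\tau=\lfloor1/\mu_\tau\rfloor$ satisfies
$$1\le b_\tau\le N/2,\qquad\mu_\tau\le1/b_\tau\le2\mu_\tau.$$
At least $N/2$ observations have their home outside $B(v_\tau,r)$. Split them into $b_\tau$ blocks, each of size at least $N/(4b_\tau)$. The rectangles are the sets $\tau\times\text{block}$, with weight $w_\tau=\sqrt{\gamma/b_\tau}$. They are disjoint. By Hölder's inequality and (5),
$$\frac{|\tau|^2}{b_\tau}\ge|\tau|^2\mu_\tau\ge\Big(\sum_{i\in\tau}\mu_i^{1/3}\Big)^3\ge\frac{r\varepsilon^2N^2}T=16N^2\gamma.$$
So $w_\tau\le|\tau|/(4Nb_\tau)$, and the weights are admissible. Each group has total squared weight $\gamma$, and (7) gives $\sum_ew_e^2\ge\varepsilon^2/64$.

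**Revealed weight.** Consider a run with $H$ data messages. Suppose that a rectangle of $\tau$ is revealed when $x_i$, from the group, and $x_j$, from the block, meet at a node $u$.

*First kind: $\operatorname{dist}(u,v_\tau)\ge2q-1$.* Then $x_i$ has been sent at least $q$ times. This can happen for at most $H/q$ groups, whose total squared weight is at most $\gamma H/q$.

*Second kind: $\operatorname{dist}(u,v_\tau)\le2q-2$.* The home of $x_j$ is at distance at least $r>3q-3$ from $v_\tau$. So $x_j$ has been received at each of the $q$ distances $2q-2,\dots,3q-3$ from $v_\tau$. Charge $w_\tau^2/q$ to one such message at each distance.

A given message is charged at most once per group, and only by groups with $v_\tau$ within distance $3q-3$ of its receiver. The homes of these groups lie within distance $4q-4$ of the receiver, so their mutual distances are less than $r$. By (6), the total charge on the message is at most
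$$\sum_\tau\frac\gamma{qb_\tau}\le\frac{2\gamma}q\sum_\tau\mu_\tau\le\frac{2\gamma}q.$$

Altogether, the revealed squared weight is at most $3\gamma H/q\le\frac32\varepsilon^2H/T$. If $\mathbb EH\le T/1000$, Lemma 2 gives an average error of at least
$$\varepsilon\Big(\frac1{8\sqrt3}-\sqrt{0.0015}\Big)>\frac\varepsilon{32}.$$
Some choice of signs has at least this error. ∎

### B.3 Proof of the Lower Bound in Theorem 2

Let $\sigma$ be a uniform sign. Take $f_{ij}(\theta)=\sigma\theta$ when $i$ and $j$ have different homes, and $f_{ij}=0$ otherwise. A node that receives nothing outputs a default point that depends only on the seed. With probability at least $1/2$, this point has error at least $1-1/n\ge1/2$. Accuracy $1/8$ therefore requires each node to receive a message with probability at least $1/4$. Hence $\mathcal C(\varepsilon)\ge n/4$.

If $\Psi(32\varepsilon)<48n$, then $\Psi(\varepsilon)<1536n$ by (3), and we are done. Otherwise Theorem 1 and (3) give $\mathcal C(\varepsilon)\ge\Psi(\varepsilon)/32000$. ∎

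### B.4 Proof of Proposition 2

Let $K=\lfloor\log_2m\rfloor$, $\varepsilon_0=32\sqrt K\,\varepsilon$ and $T=\sqrt{n/2}/\varepsilon_0$. If $c$ is small enough, then $T\ge48n$. At each of the $K$ scales $r=1,2,\dots,2^{K-1}$ we have $V(r)\le2r^2\le n/2$. For large $k$, it follows that $\Psi_r(\varepsilon_0)=r\sqrt{n/V(r)}/\varepsilon_0\ge T$.

Take $k$ to be a large multiple of $K$, and split the observations of each node equally into one class per scale. At each scale, apply the construction of B.2 with $(r,\varepsilon_0,T)$, but draw the blocks only from the class of that scale and divide the weights by $K$.

Here $\mu_i=\varphi_i/(u_vV(r))$ with $u_v$ independent of $v$. So $b_\tau\le u_vV(r)$, which is bounded independently of $k$. For large $k$ the blocks can thus have size at least $N/(4Kb_\tau)$, and the weights are admissible. All the rectangles are disjoint, and their total squared weight is at least $\varepsilon_0^2/(64K)$.

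An observation sent $t$ times causes revelations of the first kind in at most one group at each scale $r\le8t$. Their squared weight is at most
$$\sum_{r\le8t}\frac{r\varepsilon_0^2}{16TK^2}\le\frac{t\,\varepsilon_0^2}{TK^2},$$
since the scales are dyadic. A message receives charges of the second kind at only one scale, so these total at most $\varepsilon_0^2/(TK^2)$.

If $\mathbb EH\le KT/2000$, the expected revealed squared weight is therefore at most $\varepsilon_0^2/(1000K)$. By Lemma 2, the error then exceeds $\varepsilon_0/(32\sqrt K)=\varepsilon$. Thus $\mathcal C(\varepsilon)\ge KT/2000\asymp\sqrt{n\log n}/\varepsilon$. ∎

## C. Estimation of Pairwise Means

This section proves Proposition 1. Throughout, $T=\Psi(\delta)$.

### C.1 A Tree of Hubs

Let $o$ be a node whose ball exceeds $n/2$ nodes at the smallest integer radius. If $v\notin A_r$, then $B(v,r)$ and $B(o,r)$ both have more than $n/2$ nodes, so they intersect. Hence
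$$\operatorname{dist}(v,o)\ge2r\ \Longrightarrow\ v\in A_r.\tag{8}$$
For $0\le\ell<\Lambda$, let $r_\ell=2^\ell/(4\Lambda)$, and let $u_v^\ell$ be the quantity of Lemma 1 for $(r_\ell,\delta,T)$. Define
$$c(v)=\max\{r_\ell u_v^\ell:\ 0\le\ell<\Lambda,\ v\in A_{r_\ell}\}.$$
The level $\ell=0$ always qualifies, so $c(v)>0$. Lemma 1 gives
$$\sum_vc(v)\le2\Lambda T.\tag{9}$$

Order the nodes with $o$ first and the others by non-decreasing $c$. For $0\le\ell\le\Lambda$, scan them in this order, and keep each node whose distance from all those already kept is at least $2^\ell$. Call the resulting set $\mathcal H_\ell$. Then $\mathcal H_0=[n]$ and $\mathcal H_\Lambda=\{o\}$.

For $\ell<\Lambda$, each $h\in\mathcal H_\ell$ can be given a *parent* in $\mathcal H_{\ell+1}$ that is at distance less than $2^{\ell+1}$ and comes no later in the order. This defines a tree rooted at $o$, whose other vertices are the *hubs* $(\ell,h)$ with $h\in\mathcal H_\ell\setminus\{o\}$. Crossing the link above $(\ell,h)$ costs at most $2^{\ell+1}=8\Lambda r_\ell$ messages. The value of $c$ does not increase from a hub to its parent hub.

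Call $(\ell,h)$ *open* if $c(h)<kr_\ell$, and in that case set
$$b(\ell,h)=\frac{Tr_\ell}{\delta^2n^2c(h)^2}.$$
The parent of an open hub is either the root or an open hub with larger $b$.

For an open hub, (8) gives $h\in A_{r_\ell}$, so $r_\ell u_h^\ell\le c(h)<kr_\ell$. Thus $u_h^\ell$ equals the cube root in its definition, and
$$c(h)^3\ge\frac{r_\ell^2T}{\delta^2n^3},\qquad b(\ell,h)\le u_h^\ell\,V(h,r_\ell).\tag{10}$$

The next lemma uses the classical ball-growing argument (Awerbuch, 1985).

**Lemma 3.** *The sum of $b(\ell,h)$ over the open hubs of level $\ell$ is at most $4T/r_\ell$.*

*Proof.* Write $r=r_\ell$ and $a=T/(r\delta^2n^2)$, and fix an open hub $(\ell,h)$. Since $2^\Lambda\ge n$, some $j\in\{1,\dots,\Lambda\}$ satisfies $V(h,(j+1)r)\le2V(h,jr)$. Let $B_h=B(h,jr)$. Every $v\in B_h$ has $V(v,r)\le2|B_h|$, and $|B_h|\ge V(h,r)$. Therefore
$$\sum_{v\in B_h}u_v^\ell\ge\tfrac12\min\{k|B_h|,\ a^{1/3}|B_h|^{2/3}\}\ge\tfrac12u_h^\ell V(h,r)\ge\tfrac12b(\ell,h).$$
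The sets $B_h\subseteq B(h,2^\ell/4)$ are disjoint. Their nodes are at distance more than $\frac342^\ell\ge2r$ from $o$, so they lie in $A_r$ by (8). Sum over $h$ and apply Lemma 1. ∎

### C.2 Moving the Observations

The *base* of a node $v$ is the first hub on the path from $(0,v)$ to the root whose level $\ell$ satisfies $c(v)<kr_\ell$. If there is no such hub, or if $v=o$, the base is the root. All hubs from the base upward are open.

In the set-up, every observation moves to the base of its home. The links crossed by the observations of $v$ have $kr_\ell\le c(v)$. Summing a geometric series, they cost at most $16\Lambda c(v)$ messages. By (9), the set-up costs at most $32\Lambda^2T$.

In a call at rate $s$, each observation $i$ receives two fresh independent marks $U_i,U_i'$, uniform on $[0,1]$ and taken from the common seed. Each mark steers one copy. A copy with mark $U$ and home $v$ starts at the base and moves as follows.

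- It climbs the link above its level-$\ell$ hub if $U\le p_\ell(v):=sc(v)/(kr_\ell)$. Let $p(v)$ be the last of these decreasing thresholds, with $p(v)=1$ if the base is the root.
- From the root, it is sent down to every open hub $(\ell,h)$ with $U\le\min\{p(v),\,s\,b(\ell,h)/N\}$. These hubs form a subtree attached to the root.

By (9), the expected number of upward messages is at most $2\cdot\Lambda\cdot8\Lambda s\sum_vc(v)\le32\Lambda^3sT$. By Lemma 3, the expected number of downward messages is at most $2\sum_\ell8\Lambda r_\ell\cdot4sT/r_\ell=64\Lambda^2sT$.

### C.3 The Estimator

Fix $(i,j)$ with homes $v,v'$. Number as $0,\dots,m$ the positions on the route from the base of $v$ up to the root and then down to the base of $v'$.

Let $P_a$ be the threshold on $U_i$ for reaching position $a$, by climbing on the first part of the route and by being sent down on the second. Define $Q_a$ in the same way for $U_j'$, following the route backward. Then
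$$1=P_0\ge\dots\ge P_m>0,\qquad0<Q_0\le\dots\le Q_m=1.$$
Put $\alpha_a=\mathbb I\{U_i\le P_a\}/P_a$, $\beta_a=\mathbb I\{U_j'\le Q_a\}/Q_a$ and $\beta_{-1}=0$. Define
$$W_{ij}=\sum_{a=0}^m\alpha_a(\beta_a-\beta_{a-1}),\qquad\mathrm{Est}_s(y)=\frac1{N^2}\sum_{i,j}W_{ij}\,y_{ij}.$$

**Cost.** The term of index $a$ vanishes unless both observations are present at position $a$, so its contribution can be computed there. If that position is not the root, one of the two copies was sent down to it in this call.

It is therefore enough to broadcast $\theta,\theta'$ on the subtree of links used downward, and to return one partial sum along each of these links. This costs at most three times the downward traffic. The expected total is at most $(32+4\cdot64)\Lambda^3sT=288\Lambda^3sT$.

**Mean and variance.** Since $\alpha_0=\beta_m=1$,
$$W_{ij}-1=\sum_{a=1}^m(\alpha_a-1)(\beta_a-\beta_{a-1}).$$
This variable has mean zero given $U_i$, and also given $U_j'$. The estimator is thus unbiased. Two distinct pairs differ in one of their two indices, and integrating over the corresponding mark shows that the variables $W_{ij}-1$ are orthogonal. So
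$$\mathbb E\|\mathrm{Est}_s(y)-\bar y\|^2=\frac1{N^4}\sum_{i,j}\operatorname{Var}(W_{ij})\,\|y_{ij}\|^2.\tag{11}$$
Since $\mathbb E\beta_a\beta_{a'}=1/Q_{\max(a,a')}$, the increments $\beta_a-\beta_{a-1}$ for $a\ge1$ are orthogonal, with second moments $1/Q_{a-1}-1/Q_a$. Hence
$$\operatorname{Var}(W_{ij})\le\sum_{a=1}^m\Big(\frac1{P_a}-1\Big)\Big(\frac1{Q_{a-1}}-1\Big).\tag{12}$$

Let $Z(v)=N^2\delta^2nc(v)/(s^2T)$. On an ascending link that leaves $(\ell,h)$, we have $P_a=p_\ell(v)$ and $Q_{a-1}=\min\{p(v'),\,s\,b(\ell,h)/N\}$. Its term in (12) is at most
$$\frac N{s\,p_\ell(v)\,b(\ell,h)}+\Big(\frac1{p(v)}-1\Big)\Big(\frac1{p(v')}-1\Big).$$
The first summand is at most $Z(v)$, because $c(h)\le c(v)$.

If $p(v)<1$, apply (10) to the last hub above $v$, of level $\ell'$ say. This gives $c(v)^3\ge r_{\ell'}^2T/(\delta^2n^3)$, which is the inequality $p(v)^{-2}\le Z(v)$. The same holds for $v'$. The second summand is therefore at most $(Z(v)+Z(v'))/2$.

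Descending links are symmetric, and there are at most $\Lambda$ links of each type. We obtain
$$\operatorname{Var}(W_{ij})\le2\Lambda\big(Z(v)+Z(v')\big)=\frac{N^2\omega_{ij}}{s^2},\qquad\omega_{ij}:=\frac{2\Lambda\delta^2n\,(c(v)+c(v'))}T.$$
By (9), the mean of the $\omega_{ij}$ is at most $8\Lambda^2\delta^2$. Together with (11), this proves Proposition 1. ∎

## D. Convergence Proof for Algorithm 1

### D.1 Smoothing

With $\delta=1/(3\Lambda M)$, the mean of the $\omega_{ij}$ is at most $M^{-2}$, and that of the $\nu_{ij}$ is at most $2/M$.

We use two standard facts (Beck, 2017, Chapters 5 and 6). First, the Moreau envelope $\tilde f_{ij}$ is convex and $1$-Lipschitz, has a $(1/\nu_{ij})$-Lipschitz gradient, and satisfies $f_{ij}-\nu_{ij}/2\le\tilde f_{ij}\le f_{ij}$. Second, the Bregman divergence of such a function between two points is at least $\nu_{ij}/2$ times the squared distance between its gradients.

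Let $F=N^{-2}\sum\tilde f_{ij}$ and $\tilde R=F+\psi$, so that $R-1/M\le\tilde R\le R$. Write
$$D(\theta,\theta')=F(\theta)-F(\theta')-\langle\nabla F(\theta'),\theta-\theta'\rangle.$$
For $y_{ij}=\nabla\tilde f_{ij}(\theta')-\nabla\tilde f_{ij}(\theta)$, the second fact gives $N^{-2}\sum\nu_{ij}\|y_{ij}\|^2\le2D(\theta,\theta')$. Since $\nu_{ij}\ge1/M$ and $\nu_{ij}\ge M\omega_{ij}$,
$$\|\bar y\|^2\le2M\,D(\theta,\theta'),\qquad\mathbb E\|\mathrm{Est}_{w/M}(y)-\bar y\|^2\le\frac{2M}{w^2}D(\theta,\theta').\tag{13}$$

### D.2 One Epoch

Let $\theta^*$ minimize $\tilde R$ on $\Theta$, and let $\Gamma(\theta)=\tilde R(\theta)-\tilde R(\theta^*)$.

**Lemma 4.** *From any $\theta_0\in\Theta$ with $\psi(\theta_0)<\infty$, the output $\bar\theta$ of an epoch satisfies*
$$\mathbb E\,\Gamma(\bar\theta)\le\frac12\Gamma(\theta_0)+\frac{2\kappa(J+2)+2}M.$$

*Proof.* Sums over $t$ run from $1$ to $M$. Put $G_t=\nabla F(\theta_t)$, $G_{-1}=G_0$ and $\hat g_t=2g_{t-1}-g_{t-2}$, and let
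$$D_w=\sum_{t:\,w\mid t}D(\theta_{t-w},\theta_t),\qquad Y_w=\sum_t\|z_t-z_{t-w}\|^2.$$

**Momentum terms.** The definition of $\theta_t$ and the convexity of $\psi$ give
$$\theta_t-z_t=\rho\sum_{w\mid t}(\theta_{t-w}-\theta_t),\qquad\psi(\theta_t)-\psi(z_t)\le\rho\sum_{w\mid t}\big(\psi(\theta_{t-w})-\psi(\theta_t)\big).$$
Combining these with $F(\theta_t)-F(\theta^*)\le\langle G_t,\theta_t-\theta^*\rangle$, we get
$$\Gamma(\theta_t)\le\langle G_t,z_t-\theta^*\rangle+\psi(z_t)-\psi(\theta^*)+\rho\sum_{w\mid t}\big(\Gamma(\theta_{t-w})-\Gamma(\theta_t)-D(\theta_{t-w},\theta_t)\big).$$

**Proximal terms.** The optimality condition for $z_t$ gives
$$\langle\hat g_t,z_t-\theta^*\rangle+\psi(z_t)-\psi(\theta^*)\le\sum_w\frac\kappa{2w}\big(\|z_{t-w}-\theta^*\|^2-\|z_t-\theta^*\|^2-\|z_t-z_{t-w}\|^2\big).$$
Sum the last two inequalities over $t$. For each $w$, the values of $\Gamma$ on the right telescope to at most $\Gamma(\theta_0)$, and the squared distances to $\theta^*$ telescope to at most $4w$. Since $\rho(J+1)=M/2$,
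$$\sum_t\Gamma(\theta_t)\le\frac M2\Gamma(\theta_0)+2\kappa(J+1)-\rho\sum_wD_w-\sum_w\frac{\kappa Y_w}{2w}+\sum_t\langle G_t-\hat g_t,z_t-\theta^*\rangle.\tag{14}$$

**Gradient errors.** Let $\xi_t$ be the error of the call made at step $t$, for $0\le t<M$. For $w<M$ and $0\le t<M$, let $\zeta_t^w=\xi_{w\lfloor t/w\rfloor}$ if $\lfloor t/w\rfloor$ is odd, and $\zeta_t^w=0$ otherwise. Let $\zeta_{-1}^w=0$.

Unrolling the recursion along the binary digits of $t$ gives $g_t-G_t=\xi_0+\sum_{w<M}\zeta_t^w$. With $\Delta_t=G_t-G_{t-1}$, it follows that
$$G_t-\hat g_t=(\Delta_t-\Delta_{t-1})-\xi_0-\sum_{w<M}\big(2\zeta_{t-1}^w-\zeta_{t-2}^w\big).$$
We bound the three contributions to (14) in turn.

First, $\Delta_0=0$. Summation by parts, Young's inequality and (13) give
$$\sum_t\langle\Delta_t-\Delta_{t-1},z_t-\theta^*\rangle=\langle\Delta_M,z_M-\theta^*\rangle-\sum_t\langle\Delta_{t-1},z_t-z_{t-1}\rangle\le2\kappa+\frac{\kappa Y_1}2+\frac{MD_1}\kappa.$$

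Second, $\mathbb E\|\xi_0\|^2\le M^{-2}$ by Proposition 1. So $\xi_0$ contributes at most $2M\,\mathbb E\|\xi_0\|\le2$ in expectation.

Third, fix $w<M$. The calls appearing in $\zeta_{t-1}^w$ and $\zeta_{t-2}^w$ have indices at least $t-1-w\ge t-2w$. They are made after $z_{t-2w}$ is determined, so their errors have mean zero given $z_{t-2w}$. Therefore
$$\begin{aligned}\mathbb E\sum_t\langle2\zeta_{t-1}^w-\zeta_{t-2}^w,\ \theta^*-z_t\rangle&=\mathbb E\sum_t\langle2\zeta_{t-1}^w-\zeta_{t-2}^w,\ z_{t-2w}-z_t\rangle\\&\le\frac{\kappa\,\mathbb EY_{2w}}{4w}+\frac{9w}\kappa\sum_{t=0}^{M-1}\mathbb E\|\zeta_t^w\|^2\\&\le\frac{\kappa\,\mathbb EY_{2w}}{4w}+\frac{18M}\kappa\,\mathbb ED_w.\end{aligned}$$
The second line uses Young's inequality and $\|2a-b\|^2\le6\|a\|^2+3\|b\|^2$. The third uses (13) and the fact that each $\xi_t$ with $w(t)=w$ occurs $w$ times in the sum.

Insert these bounds in (14). The terms $Y_w$ cancel. Each $D_w$ has coefficient at most $19M/\kappa-\rho=0$. Dividing by $M$ and using the convexity of $\Gamma$ finishes the proof. ∎

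### D.3 Proof of the Upper Bound in Theorem 2

We have $\Gamma(0)\le1$, because $F$ is $1$-Lipschitz and $\psi\ge\psi(0)$. By Lemma 4, after $J$ epochs the expected error for $R$ is at most
$$2^{-J}+\frac{4\kappa(J+2)+4}M+\frac1M=O(J^2/M).$$
Choose the least $J\ge1$ for which the left side is at most $\varepsilon$. Then $J=O(\log(1/\varepsilon))$ and $1\le M\varepsilon=O(\log^2(1/\varepsilon))$. By (3), $\Psi(\delta)\le3\Lambda M\varepsilon\,\Psi(\varepsilon)$.

An epoch makes one call at rate $1$ and, for each $w<M$, exactly $M/(2w)$ calls at rate $w/M$. Its rates thus sum to $1+J/2$. Adding the set-up and the final broadcast, the expected number of messages is at most
$$n-1+\big(32\Lambda^2+288\Lambda^3J(1+J/2)\big)\Psi(\delta)\le n+C\,\Psi(\varepsilon)\,\Lambda^4\log^4(1/\varepsilon).\qquad∎$$

## References

- Allen-Zhu, Z. Katyusha: The first direct acceleration of stochastic gradient methods. *STOC*, 2017.
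- Arjevani, Y. and Shamir, O. Communication complexity of distributed convex learning and optimization. *NIPS*, 2015.
- Asi, H., Feldman, V., Koren, T. and Talwar, K. Private stochastic convex optimization: Optimal rates in $\ell_1$ geometry. *ICML*, 2021.
- Awerbuch, B. Complexity of network synchronization. *Journal of the ACM*, 1985.
- Beck, A. *First-Order Methods in Optimization*. SIAM, 2017.
- Boyd, S., Ghosh, A., Prabhakar, B. and Shah, D. Randomized gossip algorithms. *IEEE Transactions on Information Theory*, 2006.
- Chattopadhyay, A. and Rudra, A. The range of topological effects on communication. arXiv:1504.06602, 2015.
- Colin, I., Bellet, A., Salmon, J. and Clémençon, S. Extending gossip algorithms to distributed estimation of U-statistics. *NIPS*, 2015.
- Colin, I., Bellet, A., Salmon, J. and Clémençon, S. Gossip dual averaging for decentralized optimization of pairwise functions. *ICML*, 2016.
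- Colin, I., Bellet, A., Clémençon, S. and Salmon, J. On gossip algorithms for machine learning with pairwise objectives. *TMLR*, 2026. arXiv:2603.24128.
- Duchi, J., Agarwal, A. and Wainwright, M. Dual averaging for distributed optimization: Convergence analysis and network scaling. *IEEE Transactions on Automatic Control*, 2012.
- Gopalan, P., Meka, R., Raghavendra, P., Singhal, M. and Wigderson, A. The communication complexity of distributed estimation. arXiv:2511.21015, 2025.
- Lan, G. and Zhou, Y. Random gradient extrapolation for distributed and stochastic optimization. *SIAM Journal on Optimization*, 2018.
- Pelckmans, K. and Suykens, J. Gossip algorithms for computing U-statistics. *IFAC Workshop on Estimation and Control of Networked Systems*, 2009.
- Scaman, K., Bach, F., Bubeck, S., Lee, Y. T. and Massoulié, L. Optimal algorithms for non-smooth distributed optimization in networks. *NeurIPS*, 2018.
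- Smolyak, S. Quadrature and interpolation formulas for tensor products of certain classes of functions. *Doklady Akademii Nauk SSSR*, 1963.
- Vogel, R., Bellet, A., Clémençon, S., Jelassi, O. and Papa, G. Trade-offs in large-scale distributed tuplewise estimation and learning. arXiv:1906.09234, 2019.
- Woodworth, B. and Srebro, N. Tight complexity bounds for optimizing composite objectives. *NIPS*, 2016.
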